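# The Exponential Cost of Physical Consistency in Learned Reaction-Diffusion Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned reaction term should keep concentrations non-negative and respect the conservation laws of the system. Holler and Morina showed that quasipositivity and mass control can be built into any Lipschitz class with one additional layer, and proposed an extension to further conservation laws. We show that such an extension has an exponential cost. We construct a Lipschitz, quasipositive reaction term for $N$ species with linear conservation laws. Networks with three hidden layers and polynomial size approximate it while satisfying either requirement exactly. If both are satisfied exactly and the error is below $1/2$, then a ReLU network of depth $\ell$ and width $w$ must have $(N+1)(w+1)^\ell\ge 2^{(N-6)/8}$, even with arbitrary real weights and multiplications by cut-off functions. A tanh network of any depth must have at least $(4/3)^{(N-2)/4}-1$ neurons in its last hidden layer. The first bound holds for generic coefficients in the conservation laws, and the second also for explicit integer ones. Both are sharp up to a constant factor in the exponent. For $k$ conservation laws, the corresponding worst-case cost is $(N/k)^{\Theta(k)}$.

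***MSC Codes:*** 35K57, 41A25, 41A29, 68T07, 68Q17

## 1 Introduction

Data-driven models of physical processes are often designed so that basic physical laws hold for every value of their parameters. Such hard constraints are usually justified by a universal approximation theorem for the constrained class. This leaves open how much larger a constrained model has to be than an unconstrained one.

We study this question for reaction-diffusion (RD) systems
$$\partial_tu_n=d_n\Delta u_n+f_n(u),\qquad n=1,\dots,N,\tag{RD}$$
whose reaction term $f$ is a neural network. Non-negativity of the state requires *quasipositivity*, that is, $f_n(u)\ge0$ whenever $u\ge 0$ and $u_n=0$. Holler and Morina [1, Lemma 2] enforce it by replacing $f$ with
$$\bar f_n(u)=f_n(u)-\chi(u_n)\min(f_n(u),0),\tag{1}$$
where the cut-off $\chi$ equals one near zero. This costs $N$ additional units. For strictly quasipositive targets it preserves the approximation rate [1, Proposition 7], which makes the convergence theory of [2] applicable.

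The mass condition obtained from (1) is an inequality. Closed chemical systems satisfy equalities, one for each conserved element or molecular group, and the conclusions of [1] propose to incorporate such laws. On their own they cost only a linear projection of the output. One might therefore expect a few more layers of type (1) to enforce everything at once. We show that this fails, even if the network is designed for a single known target.

**Contributions.**

1) *An example in which each constraint alone is cheap* (Proposition 4). We construct a reaction term of truncated mass-action type. Small networks approximate it while obeying all its conservation laws. Other small networks approximate it while being quasipositive and conserving total mass.

2) *A lower bound for ReLU networks and their modifications* (Theorem 9, Corollary 10). Under both constraints, the product of the layer widths must be exponential. This covers the modified ReLU classes of [1]. It also covers every modification built from affine maps, positive parts and cut-offs, whatever class it is applied to.

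3) *A lower bound for smooth networks of unrestricted depth* (Theorem 14). For tanh and sigmoid networks, the last hidden layer alone must be exponentially wide.

4) *Matching constructions* (Propositions 16 and 17, Corollary 18). For the example, consistent ReLU networks of polynomial width need depth of order $N/\log N$, and this depth suffices. We also determine the worst-case dependence on the number of conservation laws.

The proofs show how a small consistent network fails. It vanishes at most of a family of mixtures in which the true reaction runs at unit rate, so the learned RD system has spurious steady states.

**Organization.** After reviewing earlier work in Section 2, we construct the example in Section 3. Section 4 contains the lower bounds and Section 5 addresses their sharpness. Two proofs are postponed to Appendix A, and Appendix B states the results we quote.

## 2 Related work

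**Hard constraints in learned kinetics.** Sturm and Wexler [3] impose atom balances through a fixed linear output layer. Alsammani and Martcheva [4] learn transfers between compartments, which preserves non-negativity and the total population balance. Kircher and Votsmeier [5] combine atom balances with positivity by a projection. For general affine constraints, Min and Azizan [6] give a closed-form layer with a universal approximation theorem under a full row rank assumption, and use an optimization layer otherwise. Frerix, Nießner and Cremers [7] parameterize a fixed polyhedral cone by its generators, an idea we use in Proposition 17. These works are constructive. We know of no earlier lower bound on the network size needed to combine quasipositivity with conservation laws.

**Lower bounds for networks.** The closest result is due to Krishnan and Mossel [8]. They bound the dimension over $\mathbb Q$ of the values of a ReLU network on $\{0,1\}^n$. They deduce $w^\ell=\Omega(2^n)$ for the *exact* computation of a function with $2^n$ rationally independent values. Dimension arguments of this kind go back to Shoup and Smolensky [9]. Our Lemma 7 is the dimension bound of [8], extended to gates. In our problem no output value is prescribed, a constant error is allowed, and the target is easy to approximate. The new steps are that the physical constraints fix exponentially many output *directions* (Lemma 5), and that directions suffice for a lower bound (Lemma 8). For smooth activations, Lin, Tegmark and Rolnick [10] proved an exponential bound for computing products with one hidden layer. Theorem 14 has no restriction on depth.

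**Independence of neurons.** We use that distinct tanh neurons are linearly independent. This is due to Sussmann [11] for one hidden layer and, following Fefferman [12], to Vlačić and Bölcskei [13] in general. We include a short proof of the form we need, based on a theorem of Ax [14]. The counting step in Lemma 13 is modeled on the contraction step of Borůvka's spanning tree algorithm.

## 3 Consistent reaction terms under several conservation laws

Throughout, $U=[0,1]^N$, $P_+(z)=\max(z,0)$ and $\|F\|=\sup_{u\in U}\max_n|F_n(u)|$. A *vertex* is a point of $\{0,1\}^N$. The depth of a network is its number of hidden layers.

**Definition 1 (Consistency).** Let $A\in\mathbb R^{k\times N}$ be a matrix of conservation laws. A function $F:U\to\mathbb R^N$ is *consistent* if $AF(u)=0$ for all $u\in U$, and $F_n(u)\ge0$ whenever $u_n=0$.

Imposing these conditions only on $U$, rather than on the whole orthant, makes the lower bounds stronger.

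**Species.** Fix an even integer $s\ge2$ and an integer $b\ge2$. Let $I=\{\pm1,\dots,\pm s/2\}$. Take disjoint ordered index sets, called *blocks*: $B_0=\{0\}$, and a set $B_i$ of size $b$ for each $i\in I$. Let $J$ be their union. Choose distinct *nodes*
$$\tau_0=0,\qquad \tau_j\in[i,i+1/s]\quad\text{for } j\in B_i,\ i\in I .$$
Each $j\in J$ carries two species with concentrations $x_j$ and $y_j$. Thus $N=2sb+2$, and we write $u=(x,y)$ and $F=(F^X,F^Y)$.

**Conservation laws.** We conserve low moments of the distributions $x+y$ and $y$ over the nodes:
$$\sum_{j\in J}\tau_j^q\,(F_j^X+F_j^Y)=0\quad(0\le q\le 2s+2),\qquad \sum_{j\in J}\tau_j^q\,F_j^Y=0\quad(0\le q<s).\tag{2}$$
These are $3s+3$ laws, and the first is conservation of total mass.

We call the nodes *generic* if $(\tau_j)_{j\ne0}$ is algebraically independent over $\mathbb Q$. Almost every choice is generic. If instead $b=2$ and the nodes of $B_i$ are $i$ and $i+1/s$, then (2) can be written with integer coefficients of $O(N\log N)$ bits.

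**Reactions.** Let
$$V=\Big\{v\in\mathbb R^J:\sum_j\tau_j^qv_j=0\ \text{ for } 0\le q<s\Big\}.$$
A *selection* is a set $c\subset J$ containing exactly one index $c_i$ from each block. There are $b^s$ selections. Define $v^c\in\mathbb R^J$ by $v_0^c=1$, by $v^c_j=0$ for $j\notin c$, and by
$$v_j^c=-\prod_{j'\in c\setminus\{0,j\}}\frac{\tau_{j'}}{\tau_{j'}-\tau_j}\qquad\text{for } j\in c\setminus\{0\}.\tag{3}$$

**Lemma 2.** *Every nonzero vector in $V$ has at least $s+1$ nonzero entries. The vectors in $V$ supported in a selection $c$ are the multiples of $v^c$, and $\|v^c\|_\infty\le e^2$. Moreover, there are signs $\sigma_j$ and numbers $g_{j,j'}\ge0$, independent of $c$, such that*
$$v_j^c=\sigma_j\prod_{i\in I}g_{j,c_i}.\tag{4}$$

*Proof.* Any $s$ columns of the Vandermonde matrix defining $V$ are independent. Lagrange interpolation at the nodes of $c\setminus\{0\}$, evaluated at zero, gives $v^c\in V$. This proves the statements on supports.

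For $j=c_i$ with $i\in I$, and $h=s/2$, the location of the nodes gives
$$|v_j^c|\le\Big(\frac{s+1}{s-1}\Big)^{s-1}\prod_{i'\in I\setminus\{i\}}\frac{|i'|}{|i'-i|}\le e^2\,\frac{(h!)^2}{(h-i)!\,(h+i)!}\le e^2 .$$
The sign of each factor in (3) depends only on the blocks of $j$ and $j'$. Hence (4) holds for $j\neq 0$ with $g_{j,j'}=\delta_{jj'}$ within a block and $g_{j,j'}=|\tau_{j'}/(\tau_{j'}-\tau_j)|$ otherwise. For $j=0$, take $\sigma_0=g_{0,j'}=1$. ∎

**Kinetics.** Put $\xi_j=x_j$ if $\sigma_j=1$ and $\xi_j=y_j$ otherwise. The reaction with vector $(-v^c,v^c)$ consumes exactly the species $\xi_j$ with $j\in c$. For $j\in B_i$ and $u\ge0$, let
$$\zeta_j^-=\sum_{j'\in B_i,\ j'<j}\xi_{j'},\qquad \zeta_j^+=\zeta_j^-+\xi_j,\qquad p_j=\min(1,\zeta_j^+)-\min(1,\zeta_j^-).$$
Thus $p_j=\xi_j$ as long as the reactants of the block sum to at most one. Our target is
$$f^*=(-r,r),\qquad r(u)=\sum_c v^c\prod_{j\in c}p_j(u).\tag{5}$$
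Let $u^c$ be the vertex with $\xi_j=1$ for $j\in c$ and all other concentrations zero.

**Lemma 3.** *The function $f^*$ is quasipositive and satisfies (2) on the whole orthant. There it obeys $\|f^*(u)\|_\infty\le e^2$ and $\|f^*(u)-f^*(u')\|_\infty\le2e^2\|u-u'\|_1$. Furthermore, $f^*(0)=0$ and $f^*(u^c)=(-v^c,v^c)$.*

*Proof.* Each reaction in (5) satisfies (2), and its rate vanishes when one of its reactants is absent. In each block the $p_j$ are non-negative and sum to at most one, so the rates sum to at most one. Changing one $\xi_j$ by $\delta$ changes the vector $p$, and hence the vector of rates, by at most $2|\delta|$ in $\ell^1$. The bounds now follow from Lemma 2. The values at $0$ and $u^c$ are read off from (5). ∎

Either half of Definition 1 can be met at polynomial cost.

**Proposition 4.** *Let $0<\varepsilon<1$, and let the activation be ReLU or tanh. There are networks $F^1,F^2$ of depth three with $(N/\varepsilon)^{O(1)}$ neurons and $\|F^i-f^*\|\le\varepsilon$ such that*

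- *$F^1$ satisfies all the laws (2);*
- *$F^2$ is quasipositive on $U$ and conserves each $x_j+y_j$, hence the total mass.*

*Proof.* See Appendix A.1. ∎

Together, the two halves are much more restrictive on the faces
$$U_C=\{u\in U: x_j=y_j=0\text{ for all } j\notin C\},\qquad C\subseteq J .$$

**Lemma 5.** *Let $F$ be consistent for (2). Suppose that $C$ is a selection, or that $b=2$ and $C\subseteq J$ is arbitrary. Then for $u\in U_C$, the vector $F^Y(u)$ belongs to $V$ and is supported in $C$.*

*Proof.* Membership in $V$ is part of (2). For $j\notin C$, quasipositivity gives $F_j^X(u)\ge0$ and $F_j^Y(u)\ge0$, so it suffices to show that their sum vanishes.

If $C$ is a selection, then $P(\tau)=\prod_{j\in C}(\tau-\tau_j)^2$ has degree $2s+2$. By (2),
$$\sum_{j\notin C}P(\tau_j)\big(F_j^X(u)+F_j^Y(u)\big)=0,$$
and all the weights $P(\tau_j)$ are positive. If $b=2$, there are only $2s+1$ nodes, so the first group of laws in (2) already implies $F^X+F^Y=0$. ∎

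## 4 Lower bounds for consistent classes

Let $\mathcal A(F)$ be the set of selections $c$ with $F^Y(u^c)\ne0$. For consistent $F$, quasipositivity and (2) give $F^X=-F^Y$ on $U_c$: the entries outside $c$ vanish by the proof of Lemma 5, and a Vandermonde argument applies on $c$. So if $c\notin\mathcal A(F)$, the constant state $u^c$ is a steady state of (RD) with reaction $F$ and Neumann boundary conditions. For the true system, $y_0$ grows from this state at rate one. By Lemma 3,
$$\|F-f^*\|<1/2\quad\Longrightarrow\quad\#\mathcal A(F)=b^s.\tag{6}$$

We use $f^*$ only at $0$ and at the points $u^c$. The lower bounds therefore persist if $\xi_j$ is replaced by $P_+(2\xi_j-1)$ in the kinetics. That variant satisfies the strict quasipositivity of [1, Assumption 6] with every rate.

### 4.1 ReLU networks and their modifications

**Definition 6 (Gated network).** A *gated network* consists of layers $0,\dots,\ell$ with $w_0,\dots,w_\ell$ units, which are functions on $U$.

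- The units of layer $0$ are arbitrary functions with rational values at the vertices.
- Every later unit has the form $\gamma\cdot a$. Here $a$ is a real linear combination of units from earlier layers, and the *gate* $\gamma$ is any function with rational values at the vertices.
- The outputs are real linear combinations of all units.

The *path number* of the network is $M=w_0\prod_{i=1}^\ell(1+w_i)$.

Since $P_+(a)=1_{\{a>0\}}\cdot a$, every ReLU network is gated, with layer $0$ given by $1,u_1,\dots,u_N$. Skip connections and arbitrary real weights are allowed. Cut-offs $\chi(u_n)$ with $\chi(0)=1$ and $\chi(1)=0$ are gates, as are monomials in $u$ and products of gates. In particular, applying (1) to a ReLU network adds one gated layer of $N$ units.

**Lemma 7 (cf. [8, Lemma 2.3]).** *The values of any one output of a gated network at the vertices span a $\mathbb Q$-vector space of dimension at most $M$.*

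*Proof.* Assign to each unit the dimension of the $\mathbb Q$-span of its vertex values. Let $M_i$ be the sum of these dimensions over layers $0,\dots,i$, so that $M_0\le w_0$. A fixed real linear combination of these units has dimension at most $M_i$, and multiplication by a gate does not increase it. Hence $M_{i+1}\le(1+w_{i+1})M_i$, and each output has dimension at most $M_\ell\le M$. ∎

By Lemma 5, a consistent network returns a multiple of $v^c$ at $u^c$. It may choose a different real factor for each $c$. The next lemma limits what this freedom can achieve.

**Lemma 8.** *Let the nodes be generic, and let $E_j\subset\mathbb R$, $j\in J$, be $\mathbb Q$-vector spaces of dimension at most $M$. Then $\prod_jE_j$ contains a nonzero multiple of $v^c$ for at most $bM^2$ selections $c$.*

*Proof.* Fix $j\in B_1$. It suffices to show that at most $M^2$ such selections have $c_1=j$. For $j'\notin B_0\cup B_1$, set $\gamma_{j'}=\tau_{j'}/(\tau_{j'}-\tau_j)$. These numbers are algebraically independent, because $\tau_{j'}=\tau_j\gamma_{j'}/(\gamma_{j'}-1)$. By (3), $v_j^c=-\gamma^{\alpha(c)}$, where the multi-index $\alpha(c)$ is the indicator vector of $c\setminus\{0,j\}$.

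The set $E_0+E_j$ spans a finite-dimensional vector space over the field $\mathbb Q(\gamma)$. Choose a basis of this space. After dividing the basis by a common denominator, all elements of $E_0+E_j$ have coordinates in the polynomial ring $\mathbb Q[\gamma]$. For a nonzero element $z$ with polynomial coordinates, let $\operatorname{lead}(z)$ be the lexicographically largest exponent occurring in any of them. Elements with distinct values of $\operatorname{lead}$ are linearly independent over $\mathbb Q$. Hence $\operatorname{lead}$ takes at most $M$ values on each of $E_0\setminus\{0\}$ and $E_j\setminus\{0\}$.

If $\lambda v^c\in\prod_{j'} E_{j'}$ with $\lambda\ne0$, then $\lambda\in E_0$ and $\lambda\gamma^{\alpha(c)}\in E_j$. Therefore
$$\alpha(c)=\operatorname{lead}(\lambda\gamma^{\alpha(c)})-\operatorname{lead}(\lambda)$$
has at most $M^2$ possible values, and $\alpha(c)$ determines $c$. ∎

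**Theorem 9.** *Let the nodes be generic. Every consistent gated network $F$ with path number $M$ satisfies $\#\mathcal A(F)\le bM^2$. In particular,*
$$\|F-f^*\|<1/2\quad\Longrightarrow\quad M\ge b^{(s-1)/2}.$$
*For $b=2$, a consistent ReLU network of depth $\ell$ and width $w$ with this accuracy satisfies*
$$(N+1)(w+1)^\ell\ge2^{(N-6)/8}.$$

*Proof.* Let $E_j$ be the $\mathbb Q$-span of the vertex values of $F_j^Y$. Its dimension is at most $M$ by Lemma 7. For $c\in\mathcal A(F)$, Lemmas 2 and 5 show that $F^Y(u^c)\in\prod_j E_j$ is a nonzero multiple of $v^c$. Now apply Lemma 8 and (6). For $b=2$ we have $N=4s+2$. ∎

The modification (1) applies to any base class, so we also give a bound that does not involve the base class. A *gated modification* is a continuous map $\Phi:U\times\mathbb R^N\to\mathbb R^N$ computed as in Definition 6 from the $2N+1$ inputs $1,u,z$. Its gates may depend on $(u,z)$ and must be rational when $u$ is a vertex and $z\in\mathbb Q^N$. It acts by $\bar f(u)=\Phi(u,f(u))$. Formula (1) is an example with $\ell=1$ and $w_1=N$.

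**Corollary 10.** *Let the nodes be generic, and let $\Phi$ be a gated modification that makes every constant reaction term consistent for (2). If $\|\Phi(\cdot,f(\cdot))-f^*\|<1/2$ for even one function $f$, then*
$$(2N+1)\prod_{i=1}^\ell(1+w_i)\ge b^{(s-1)/2}.$$

*Proof.* By continuity of $\Phi$, we may replace the vertex values of $f$ by nearby rational vectors and keep the error below $1/2$. Then $\Phi(\cdot,f(\cdot))$ is a gated network with $w_0=2N+1$. It is consistent because consistency is a pointwise condition. Apply Theorem 9. ∎

**Remark 11.** i) For the activation $P_+(z)^2$ considered in [1], the recursion in Lemma 7 becomes $M_{i+1}\le(1+w)M_i^2$. Theorem 9 then holds with $M=((N+1)(w+1))^{2^\ell}$, so the width is still exponential at every fixed depth.

ii) If the inputs and gates take values in $\{0,1\}$ at the vertices, the bound $M\ge b^{(s-1)/2}$ also holds for some rational nodes. In that case the vertex values of each output are subset sums of $M$ real numbers. Consider the node vectors for which such subset sums can produce a nonzero multiple of every $v^c$. By the Tarski-Seidenberg theorem they form a semialgebraic set. For $M<b^{(s-1)/2}$ this set contains no generic point by Lemma 8, so it is nowhere dense. The bound therefore holds on an open dense set of nodes.

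### 4.2 Smooth networks of arbitrary depth

A *tanh network* is a finite sequence of neurons $h=\tanh a$, where each $a$ is an affine combination of the inputs and earlier neurons. It has *output fan-in* $m$ if all its outputs are affine combinations of the same $m$ neurons. For a layered network, one can take $m$ to be the width of the last hidden layer. The logistic sigmoid gives the same class.

**Lemma 12.** *Consider neurons of a tanh network that are non-constant on $U_C$, and no two of which agree on $U_C$ up to sign. Together with the constant $1$, they are linearly independent on $U_C$.*

*Proof.* See Appendix A.2. ∎

Let $F$ be a consistent tanh network, and write $F^Y=\sum_{n=0}^m\theta_nh_n$ with $h_0=1$ and $\theta_n\in\mathbb R^J$. Given $C\subseteq J$, discard the $h_n$ that vanish identically on $U_C$. Group the others into classes $K$ of functions that are proportional on $U_C$, and choose representatives $h_K$. Then
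$$F^Y=\sum_K\theta_Kh_K\quad\text{on }U_C,\tag{7}$$
and the $h_K$ are linearly independent by Lemma 12. Call $K$ *active* if $\theta_K\ne0$. Let $\nu(C)$ be the number of active classes, and let $\nu_j(C)$ be the number of classes with $(\theta_K)_j\neq0$.

**Lemma 13.** *If $C$ is as in Lemma 5, every $\theta_K$ belongs to $V$ and is supported in $C$. If $b=2$ and $j\in C$, then*
$$\nu(C\setminus\{j\})\le\nu(C)-\tfrac12\nu_j(C).$$

*Proof.* By independence in (7), a linear functional that annihilates $F^Y(U_C)$ annihilates every $\theta_K$. Lemma 5 gives the first claim.

Put $C'=C\setminus\{j\}$. On restriction to $U_{C'}$, each class of $C$ either vanishes or becomes part of one class of $C'$. Every active class of $C'$ contains an active class of $C$. Suppose it contains exactly one, say $K$. Then its coefficient is a nonzero multiple of $\theta_K$, and the first claim for $C'$ gives $(\theta_K)_j=0$. The number $p$ of such classes is therefore at most $\nu(C)-\nu_j(C)$. Every other active class of $C'$ contains at least two active classes of $C$. Hence
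$$\nu(C')\le p+\tfrac12(\nu(C)-p)\le\nu(C)-\tfrac12\nu_j(C).\qquad∎$$

**Theorem 14.** *Let $F$ be a consistent tanh network of any depth, with output fan-in $m$.*

*i) If $b=2$, then for every choice of nodes*
$$\#\mathcal A(F)\le\sum_{0\le i\le\log_{4/3}(m+1)}\binom si .$$
*In particular, $\|F-f^*\|<1/2$ implies $m+1\ge(4/3)^{(N-2)/4}$.*

*ii) For any $b$ and generic nodes, $\|F-f^*\|<1/2$ implies $m\ge b^{(s-1)/2}$.*

*Proof.* i) We build a binary tree of sets $C$ with root $J$, where $\nu(J)\le m+1$. At depth $d<s$, the set $C$ consists of $0$, one index from each of $d$ blocks, and both indices from each of the other $s-d$ blocks.

By Lemmas 2 and 13, every active coefficient $\theta_K$ has at least $s+1$ nonzero entries in $C$. At least $s-d$ of them lie among the $2(s-d)$ indices of the undivided blocks. By averaging, one of these indices $j$ satisfies $\nu_j(C)\ge\nu(C)/2$. The two children of $C$ are obtained by removing $j$ or the other index of its block. Mark the edge that removes $j$. By Lemma 13, a marked edge multiplies $\nu$ by at most $3/4$, and an unmarked edge does not increase it.

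The leaves are the $2^s$ selections. A leaf $c\in\mathcal A(F)$ has $\nu(c)\ge1$, so its path contains at most $\log_{4/3}(m+1)$ marked edges. Counting these paths gives the first claim. The second follows from (6).

ii) For each selection $c$ we have $F_0^Y(u^c)>1/2>F_0^Y(0)$. Thus (7) on $U_c$ has an active class of non-constant neurons. By Lemma 12 its members agree up to sign, so its coefficient is a signed sum of some of $\theta_1,\dots,\theta_m$. By Lemmas 2 and 13, this coefficient is a nonzero multiple of $v^c$. Apply Lemma 8 with $E_j=\operatorname{span}_{\mathbb Q}\{(\theta_1)_j,\dots,(\theta_m)_j\}$. ∎

**Remark 15.** i) The fan-in can be exponential even for laws with coefficients in $\{0,1\}$. For large even $n$, the Gilbert-Varshamov bound gives $H\in\{0,1\}^{n/2\times n}$ in which any $\lfloor n/10\rfloor$ columns are independent over $\mathbb F_2$, hence over $\mathbb R$. On $2n$ species, impose $F^X+F^Y=0$ and $HF^Y=0$. The proof of Lemma 13 applies with $V=\ker H$, and at each step some removal multiplies $\nu$ by at most $19/20$. So if $m+1<(20/19)^{n/2-1}$, then $F$ vanishes on a face $U_C$ with $\#C=n/2+1$. Every such $C$ supports some $v^C\in\ker H$ with $\|v^C\|_\infty=1$. Hence $F$ has distance at least one from
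$$\sum_{\#C=n/2+1}(-v^C,v^C)\prod_{j\in C}x_jy_j\prod_{j\notin C}(1-x_j),$$
which is a consistent function of norm one.

ii) Applying (1) to a tanh network $f$ does not evade Theorem 14. Suppose $\chi=0$ near $1$ and $\bar f$ conserves total mass on $U$. Then $\sum_nf_n=0$ near $(1,\dots,1)$, and hence everywhere by analyticity. Near the origin $\bar f_n=P_+(f_n)$, so all $f_n\le0$ there. Thus $f$ vanishes on an open set, and $f\equiv0$.

## 5 Sharpness of the bounds

### 5.1 Matching constructions

We first show that the trade-off between depth and width in Theorem 9 is attained by ordinary ReLU networks, up to a constant factor in the exponent.

**Proposition 16.** *For $1\le\ell\le s$ and $0<\varepsilon<1$, there is a consistent ReLU network $F$ of depth $\ell+3$ and width $(N/\varepsilon)^{O(1)}b^{s/\ell}$ with $\|F-f^*\|\le\varepsilon$.*

*Proof.* We sample the reactions in (5). Let $\eta=\varepsilon/(6e^2N)$, and let $\omega\in[0,1]^{s+1}$ have one coordinate per block. Write $[z]=\min(1,P_+(z))$. For $j\in B_i$, put
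$$d_j=\min(\omega_i-\zeta_j^-,\ \zeta_j^+-\omega_i),\qquad \phi_j=[d_j/\eta],\qquad a=P_+\Big(\sum_{j\in J}[d_j/\eta-1]-s\Big).$$
Three ReLU layers of width $O(N)$ compute $a$ and all $\phi_j$.

For $u\ge0$, each block has at most one index with $d_j>0$, so $0\le a\le1$. If $a>0$, there is a selection $c$ such that $\phi$ is its indicator vector and $\xi_j>0$ for all $j\in c$. Set $H_\omega=av^c$ in this case, and $H_\omega=0$ if $a=0$. Then $(-H_\omega,H_\omega)$ is consistent.

To compute the $j$-th component of $H_\omega$, split $I$ into $\ell$ groups of at most $\lceil s/\ell\rceil$ elements. Start with $z=a$. For each group $G$ in turn, use one layer for the update
$$z\leftarrow\sum_{c'\in\prod_{i\in G}B_i}\Big(\prod_{i\in G}g_{j,c_i'}\Big)\,P_+\Big(z-\Lambda\sum_{i\in G}(1-\phi_{c_i'})\Big),$$
carrying the $\phi$'s along. Here $\Lambda\ge1$ bounds all partial products in (4). If $a=0$, then $z$ stays zero. Otherwise only the term with $c'_i=c_i$ for all $i\in G$ can be nonzero. By (4), the final value of $\sigma_jz$ is $(H_\omega)_j$. The width is $O(Nb^{\lceil s/\ell\rceil})$.

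Now let $\omega$ be uniformly distributed. The event that $d_j>0$ for all $j\in c$ has probability $\prod_{j\in c}p_j$. On this event $a=1$, unless $0<d_j<2\eta$ for some $j\in J$. The latter has probability at most $2N\eta$. Therefore
$$\|\mathbb E H_\omega(u)-r(u)\|_\infty\le2e^2N\eta=\varepsilon/3 .$$

The function $a$ is $N/\eta$-Lipschitz with respect to $\|\cdot\|_1$, and $c$ is locally constant where $a>0$. Hence $H_\omega$ is $e^2N/\eta$-Lipschitz. Apply Hoeffding's inequality and a union bound over a grid of $(N/\varepsilon)^{O(N)}$ points in $U$. It follows that, with positive probability, the average of $O(N\varepsilon^{-2}\log(N/\varepsilon))$ independent copies of $H_\omega$ is uniformly within $\varepsilon$ of $r$. Averaging preserves consistency, and $b\le N$ gives the stated width. ∎

For $b=2$, generic nodes and fixed $\varepsilon<1/2$, polynomial width is therefore attainable at depth $O(N/\log N)$, and by Theorem 9 at no smaller order of depth. Under either constraint alone, depth three suffices.

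The next result applies to arbitrary conservation laws.

**Proposition 17.** *Let $A\in\mathbb R^{k\times N}$ with $k<N$, and put $R=2(eN/(k+1))^{k+1}$. Every continuous consistent $f$ is a uniform limit on $U$ of consistent gated networks with path number at most $R$. It is also a uniform limit of consistent tanh networks with output fan-in at most $3R$.*

*Proof.* Let $\mathcal E$ be the set of elementary vectors $v$ of $\ker A$ with $\|v\|_\infty=1$ (see Theorem 20). Each has at most $k+1$ nonzero entries and is determined up to sign by its support. Thus $\#\mathcal E\le R$.

Decompose the values of $f$ on a fine uniform grid in $U$ by Theorem 20, and interpolate the coefficients multilinearly. This approximates $f$ by $\sum_{v\in\mathcal E}\rho_vv$ with continuous $\rho_v\ge0$. At a grid point with $u_n=0$, no $v$ with $v_n<0$ is used. Hence $\rho_v$ vanishes wherever $\pi_v(u)=\prod_{n:v_n<0}u_n$ does. Any non-negative approximations of the $\rho_v$ with this vanishing property give a consistent sum.

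For gated networks, take $P_+(G_v-\eta)$, where $\eta>0$ is rational and $G_v$ is a ReLU network with rational weights within $\eta$ of $\rho_v$. These functions are rational at the vertices, so they may serve as layer $0$.

For tanh networks, approximate the continuous function $P_+(\rho_v-\eta)/\pi_v$ by a positive network $G_v$. The expression
$$\mu_\delta(z,z')=\frac{\tanh(1+\delta z+\delta z')-\tanh(1+\delta z)-\tanh(1+\delta z')+\tanh 1}{\delta^2\tanh''(1)}$$
uses three neurons and equals $zz'(1+O(\delta))$ on bounded sets. Iterating it computes $G_v\pi_v$ with arbitrarily small relative error, which preserves signs and zeros. If $\pi_v=1$, use $\mu_\delta(G_v,1)$. Only the last three neurons for each $v$ feed the output. ∎

Let $M^*(N,k)$ be the least path number, and $m^*(N,k)$ the least output fan-in, for which the density statement of Proposition 17 holds for every $A\in\mathbb R^{k\times N}$.

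**Corollary 18.** *For $18\le k\le N/2$,*
$$(N/k)^{k/6-2}\le M^*(N,k),\ m^*(N,k)\le6\big(eN/(k+1)\big)^{k+1}.$$
*In particular, both quantities are $(N/k)^{\Theta(k)}$.*

*Proof.* The upper bound is Proposition 17. For the lower bound, let $s$ be the largest even integer with $3s+3\le k$, and let $b=\lfloor(N-2)/(2s)\rfloor$. Then $b\ge N/k\ge 2$ and $(s-1)/2>k/6-2$. Pad the system of Section 3, with generic nodes, by inert species and zero rows. Setting the extra inputs to zero and discarding the extra outputs reduces the claim to Theorems 9 and 14 ii). ∎

### 5.2 Limitations

*Exactness.* The bounds concern constraints that hold exactly, as in [1]. By Proposition 4, they fail if a fixed positive violation is tolerated. For ReLU networks, Remark 11 ii) gives no bound on the denominators of the rational nodes, and we make no claim for laws with small integer coefficients.

*Scope.* The reactions in (5) have $s+1$ reactants, so they describe lumped kinetics. Layers that solve a linear system or an optimization problem at each state are in general not covered. Corollary 18 determines the path number and the output fan-in, and its upper bound does not control the total network size. The constants in our lower and upper exponents differ.

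## 6 Conclusions

Quasipositivity and linear conservation laws can each be built into a learned reaction term at small cost, but their combination can require exponentially larger networks. The obstruction lies on the faces of the orthant, where the two conditions together prescribe the direction of the reaction. Consequently, the modification of [1] has no extension to general conservation laws by a bounded number of polynomially wide layers of the same kind. A class that is exactly consistent and efficient for many laws must use additional structure of the kinetics, large depth in the ReLU case, or operations outside the architectures considered here.

## Appendix A. Proofs deferred from Sections 3 and 4

### A.1 Approximation under a single constraint

*Proof of Proposition 4.* By (4), the sum (5) factorizes over the blocks:
$$r_j=\sigma_j\,p_0\prod_{i\in I}\sum_{j'\in B_i}g_{j,j'}p_{j'}=\sigma_j\kappa_j\prod_{i\in I\cup\{0\}}q_{ji}.$$
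Here $q_{j0}=p_0$, and $q_{ji}\in[0,1]$ is the $i$-th sum divided by $\max_{j'\in B_i}g_{j,j'}$. Thus $\kappa_j=\max_c|v_j^c|\le e^2$. Each $q_{ji}$ is a combination of at most $b$ functions $\min(1,\zeta_{j'}^+)$ with coefficients in $[-1,1]$. For $0<\delta<1$,
$$\Big|\prod_iq_{ji}-\exp\sum_i\log\max(q_{ji},\delta)\Big|\le\delta .$$

The second expression is a composition of affine maps with three univariate functions: the identity clipped to $[0,1]$, the logarithm with argument clipped to $[\delta,1]$, and the exponential with argument clipped to $[(s+1)\log\delta,0]$. All three are monotone and $1/\delta$-Lipschitz, and each has variation at most $1/\delta$.

A continuous monotone function of variation $T$ is approximated within $\eta$ on $\mathbb R$ by $O(1+T/\eta)$ steep steps, each made of one tanh neuron or two ReLU neurons. Use one hidden layer for each of the three functions, with $\eta$ a sufficiently high fixed power of $\delta/N$. After rescaling $\delta$ by a constant, we obtain networks $G_j$ of depth three and size $(N/\delta)^{O(1)}$ with $\big|G_j-|r_j|\big|\le\delta$ on $U$.

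Let $G=(\sigma_jG_j)_j$, and let $\Pi$ be the orthogonal projection onto $V$. Then $F^1=(-\Pi G,\Pi G)$ satisfies (2) and has error at most $\sqrt N\delta$.

For $F^2$, let $\Lambda$ be a Lipschitz constant of all $G_j$. Take $\beta(z)=\min(1,P_+(z))$ for ReLU and $\beta(z)=2\tanh(\tanh(\tanh z))$ for tanh. In both cases $\beta(0)=0$ and $\min(1,z)\le\beta(z)\le2$ for $z\ge0$. Define
$$H_j(u)=G_j(u)-G_j(u|_{\xi_j=0})+2\delta\,\beta\big(\Lambda\xi_j/(2\delta)\big).$$
Since $r_j=0$ when $\xi_j=0$, the difference of the first two terms is at least $-\min(2\delta,\Lambda\xi_j)$. Hence $H_j\ge0$ on $U$, $H_j=0$ when $\xi_j=0$, and $\big|H_j-|r_j|\big|\le6\delta$. With $H=(\sigma_jH_j)_j$, the network $F^2=(-H,H)$ has the required properties. Finally, choose $\delta=\varepsilon/(6\sqrt N)$. ∎

### A.2 Independence of neurons

*Proof of Lemma 12.* Write the neurons as $h_n=\tanh a_n$. By analyticity, a linear relation on $U_C$ extends to its linear span. Restrict to a line in this span, with parameter $t$, on which the non-constant $a_n$ remain non-constant and the nonzero functions $a_n\pm a_{n'}$ remain nonzero. A generic line has this property. We identify functions with their Taylor series at $t=0$.

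The series $2(a_n-a_n(0))$, taken over all neurons of the network, generate a free abelian group. Let $y_1,\dots,y_d$ be a basis and put $z_i=e^{y_i}$. Then $2a_n=\alpha_n\cdot y+\beta_n$ with $\alpha_n\in\mathbb Z^d$ and $\beta_n\in\mathbb R$, so
$$h_n=1-\frac{2}{1+e^{\beta_n}z^{\alpha_n}}\in\mathbb C(z).$$
Each $a_n$ is an affine combination of $t$ and the neurons. Hence every $y_i$ lies in $\mathbb C(t,z)$. By Theorem 19, $z_1,\dots,z_d$ are algebraically independent.

A relation $\lambda_0+\sum_n\lambda_nh_n=0$ among the given neurons is therefore an identity of rational functions in $z$. Substitute $z_i=e^{\kappa_i\vartheta}$ for a generic $\kappa\in\mathbb R^d$. This gives
$$\lambda_0+\sum_n\lambda_n\tanh\big((\rho_n\vartheta+\beta_n)/2\big)=0,\qquad \rho_n=\alpha_n\cdot\kappa\ne0,$$
where the pairs $(\rho_n,\beta_n)$ are distinct up to sign. Since tanh is odd, we may assume that all $\rho_n>0$.

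Suppose some neuron has $\lambda_n\ne0$, and choose one with $\rho_n$ largest. Its pole $\vartheta=(\pi\mathrm i-\beta_n)/\rho_n$ is not a pole of any other term in the relation, which is a contradiction. Hence all these coefficients vanish, and so does $\lambda_0$. ∎

## Appendix B. Results quoted from the literature

**Theorem 19 (Ax [14]).** *If $y_1,\dots,y_d\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t,y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d$ over $\mathbb C(t)$.*

**Theorem 20 (Rockafellar [15]).** *Let $S\subseteq\mathbb R^N$ be a subspace. Call $v\in S\setminus\{0\}$ elementary if its support is minimal among the nonzero vectors of $S$. Every $z\in S$ is a sum of elementary vectors $v$ such that $v_nz_n>0$ whenever $v_n\neq0$.*
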